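# Glauber dynamics with a small penalty finds near-optimal tours in polynomial time for the random-distance traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-spin-flip Glauber dynamics for the standard Ising Hamiltonian of the traveling salesman problem (TSP), with $n$ cities and independent symmetric distances uniform on $[0,1]$. The constraints are enforced by a penalty $A$, which is customarily at least the largest distance. We prove that if $A$ is instead a sufficiently large constant multiple of $(\log n)/n$, then for each fixed $\delta>0$ and at a suitable temperature, the dynamics produces a valid tour within a factor $1+\delta$ of the optimum in polynomial time. This holds with high probability, from every initial configuration, and without post-processing. For every penalty between this value and $1$, the time needed from the worst initial configuration at the best constant temperature is $\exp(\Theta(nA))$. For $A\le 0.9(\log n)/n$, no ground state is a tour.

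## 1 Introduction

Ising machines treat a constrained optimization problem by adding penalty terms to its cost function and searching for low-energy states through spin flips. The traditional test case is the TSP, in the formulation of Hopfield and Tank [8] as presented by Lucas [15].

Given $n$ cities with distances $d_{uv}=d_{vu}$ and $d_{uu}=0$, we introduce $n$ cyclically ordered *slots* $j\in\mathbb Z_n$. The spin $\sigma_{v,j}\in\{0,1\}$ records whether city $v$ is in slot $j$. The Hamiltonian is

$$
H(\sigma)=A\sum_v\Big(1-\sum_j\sigma_{v,j}\Big)^2+A\sum_j\Big(1-\sum_v\sigma_{v,j}\Big)^2+B\sum_j\sum_{u,v}d_{uv}\,\sigma_{u,j}\sigma_{v,j+1}. \tag{1.1}
$$

This is an Ising Hamiltonian in the variables $2\sigma_{v,j}-1$. We normalize $B=1$, call the sum of the first two terms the *penalty part*, and denote the third by $D(\sigma)$. A configuration with zero penalty part is a *tour*, and its energy is its length. One step of the Glauber dynamics at inverse temperature $\beta$ selects one of the $n^2$ spins uniformly and flips it with probability $1/(1+e^{\beta\Delta H})$, where $\Delta H$ is the resulting change of energy.

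Poor numerical performance of this formulation was reported early on by Wilson and Pawley [19]. Recently, Fukushima-Kimura, Kamijima, Kawamura and Sakai [5] compared Glauber dynamics with two stochastic cellular automata, the SCA and the $\varepsilon$-SCA. They used independent random distances and the usual rule $A=\max d_{uv}$. With only ten cities, the success rates were $0.1\%$, $0\%$ and $3.8\%$, respectively. They suggested that a large ratio $A/B$ traps the dynamics in non-optimal tours, and pointed out that there is no general way to choose this ratio. In practice, penalties are tuned or tempered empirically; see [2].

The existing theory does not settle the matter. Convergence theorems for annealing [1, 7], including the recent finite-time results for parallel-trial algorithms [6], are stated in terms of the energy barriers of a fixed instance. They do not say how those barriers grow with $n$. Polynomial-time guarantees are known for some other problems, such as approximate maximum matching [9, 17] and planted bisection [10]. For random distances, Frieze [4] gave a polynomial-time algorithm that finds asymptotically optimal tours, but it works by computing an optimal 2-factor and patching its cycles. We know of no comparable guarantee for a spin-flip dynamics on (1.1).

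In this paper we prove such a guarantee and determine how the running time depends on $A$. Throughout, the $d_{uv}$, $u<v$, are independent and uniform on $[0,1]$, which is the continuous version of the instances in [5]. The abbreviation *whp* means with probability tending to one over the distances as $n\to\infty$. By a theorem of Wästlund [18], the optimal length $\mathrm{OPT}$ converges in probability to a constant $2.04\ldots$. We only use that $1\le\mathrm{OPT}\le3$ whp.

Several tools are borrowed. We use Pósa's rotations [16], a union bound for cycle-closing edges of the kind used in [13], and depth-first exposure of a random graph as in [12]. Long chains of edge exchanges go back to Lin and Kernighan [14]. The dynamical step combines canonical paths [9] with the entropy argument behind locally stationary distributions [3]. The main new ingredient is the description of the energy landscape in Theorem 2.1.

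## 2 Mathematical results

Let $\mathcal G_\delta$ be the set of tours of length at most $(1+\delta)\mathrm{OPT}$. Our first theorem says that from every configuration outside $\mathcal G_\delta$ the energy can be lowered by crossing a barrier of order $A$. It also says that the starting point can be recovered from any point of the path with little extra information, which will rule out entropic bottlenecks.

For a set $M$ of edges between cities, write $d(M)$ for its total length. A slot is *regular* if it holds exactly one city and that city is in no other slot. We call $\tau$ a *$(W,M)$-variant* of $\sigma$ if the following hold.

- $M$ is a union of at most $W$ connected edge sets.
- $\tau$ differs in at most $W$ spins from a configuration obtained by permuting the slots of $\sigma$, together with their contents.
- With at most $W$ exceptions, each pair of slots that become or cease to be adjacent under this permutation consists of regular slots whose cities form an edge of $M$.

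**Theorem 2.1 (Descending paths).** *There is an absolute constant $a_0\ge30$ with the following property, where $A_0=a_0(\log n)/n$. For each $\delta>0$ there is an integer $W$ such that, whp, for every $A\ge A_0$ and every $\sigma\notin\mathcal G_\delta$, there is a path of at most $n^2$ single flips starting from $\sigma$ on which every configuration $\tau$ is a $(W,M)$-variant of $\sigma$, for some $M$ depending on $\tau$, with*

$$H(\tau)\le H(\sigma)+WA-d(M)/W. \tag{2.1}$$

*The last configuration of the path also satisfies*

$$H(\tau)\le H(\sigma)-A_0-d(M)/W. \tag{2.2}$$

The proof occupies Section 3. We first derive our main result from it.

**Theorem 2.2 (Convergence to near-optimal tours).** *For each $\delta>0$ there are constants $b,C$ such that the following holds whp. For all $A\ge A_0$, all $\beta\ge bn$ and every initial configuration, the Glauber dynamics $(X_t)$ satisfies*

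$$\mathbf P(X_t\in\mathcal G_\delta)\ge1-\frac1n\qquad\text{for all }t\ge e^{C\beta A}.$$

*In particular, for $A=A_0$ and $\beta=bn$, it is enough to perform $n^{Cba_0}$ steps.*

*Proof.* Take $b=16W$, and let $\pi\propto e^{-\beta H}$.

A connected graph with $j$ edges is the image of a plane tree with $j$ edges, so there are at most $4^jn^{j+1}$ such graphs on the cities. Since $\mathbf Ee^{-16nd_{uv}}\le1/(16n)$, Markov's inequality shows that whp

$$\sum_{M\text{ connected or empty}}2^{|M|}e^{-16n\,d(M)}\le n^2. \tag{2.3}$$

Given $\tau$ and $M$, at most $n^{6W}2^{|M|}$ configurations have $\tau$ as a $(W,M)$-variant. Indeed, it is enough to specify the altered spins, the exceptional pairs, a subset of $M$, and one of the $2n$ placements of the resulting cyclic order of slots.

Let $\gamma_\sigma$ be the path of Theorem 2.1 with its loops erased, and let $\Phi(\sigma)$ be its endpoint. Applying (2.3) to each component of $M$, we obtain for every $\tau$

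$$\sum_{\sigma:\,\tau\in\gamma_\sigma}\frac{\pi(\sigma)}{\pi(\tau)}\le n^{8W}e^{\beta WA},\qquad \sum_{\sigma:\,\Phi(\sigma)=\tau}\frac{\pi(\sigma)}{\pi(\tau)}\le n^{8W}e^{-\beta A_0}\le n^{-8}. \tag{2.4}$$

Define

$$\mathcal E(\varphi)=\sum_{\{\sigma,\tau\}}\frac{\pi(\sigma)\pi(\tau)}{\pi(\sigma)+\pi(\tau)}\big(\varphi(\sigma)-\varphi(\tau)\big)^2,$$

where the sum is over pairs differing in one spin. We use $\varphi(\sigma)^2\le2\varphi(\Phi(\sigma))^2+2(\varphi(\sigma)-\varphi(\Phi(\sigma)))^2$ and the Cauchy–Schwarz inequality along $\gamma_\sigma$. Together with (2.4), this gives

$$\sum_{\sigma\notin\mathcal G_\delta}\pi(\sigma)\varphi(\sigma)^2\le2n^{-8}\,\pi(\varphi^2)+4n^{8W+2}e^{\beta WA}\,\mathcal E(\varphi). \tag{2.5}$$

Let $f_t$ be the density of $X_t$ with respect to $\pi$. One step of the dynamics is the average of $n^2$ conditional expectations. By convexity of entropy, and by the inequality $\mathrm{Ent}(f)\ge\mathrm{Var}(\sqrt f)$ under each conditional law,

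$$\mathrm{Ent}_\pi(f_t)-\mathrm{Ent}_\pi(f_{t+1})\ge n^{-2}\mathcal E(\sqrt{f_t}).$$

Moreover, $\mathrm{Ent}_\pi(f_t)\le\log(1/\min\pi)\le n^2+\beta(2A+1)n^3$. Since $\beta A\ge\log n$ and $A\ge1/n$, this bound is $e^{O(\beta A)}$. By (2.5), there is therefore an integer $s=e^{O(\beta A)}$ such that any $s$ consecutive times include one at which $\mathbf P(X_t\notin\mathcal G_\delta)\le n^{-2}$.

It remains to pass to a fixed time. Updating the same spin twice in a row has the same effect in law as updating it once. The number of runs of equal selections in $t$ steps is $1+\mathrm{Bin}(t-1,1-n^{-2})$, and it is independent of the sequence of spins that label the runs. Hence the laws of $X_t$ and $X_{t+1}$ are at total variation distance $O(n/\sqrt t)$. For $t\ge n^8s^2$, the law changes by $O(n^{-3})$ during $s$ steps, which completes the proof. ∎

We next show that both the scale $(\log n)/n$ and the exponential dependence on $nA$ are correct. Let $T_\delta(A,\beta)$ be the expected hitting time of $\mathcal G_\delta$ at constant inverse temperature $\beta$, maximized over initial configurations.

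**Theorem 2.3 (The role of the penalty).** *For each $\delta>0$ there are $c,C'>0$ such that the following hold whp.*

1. *If $A\le0.9(\log n)/n$, no ground state is a tour. If $A\ge A_0$, the ground states are exactly the optimal tours.*
2. *For every $A\in[A_0,1]$,*
$$e^{cnA}\le\inf_{\beta\ge0}T_\delta(A,\beta)\le e^{C'nA}.$$

*In particular, the infimum is polynomial in $n$ for $A=A_0$, and it is $e^{\Theta(n)}$ for $A=\max d_{uv}$.*

*Proof.* The edges of length at most $0.9(\log n)/n$ form an Erdős–Rényi graph that whp has an isolated vertex. For $A\le0.9(\log n)/n$, deleting that city from any tour lowers the energy. For $A\ge A_0$, inequality (2.2) shows that every ground state is a tour. This proves part 1.

The upper bound in part 2 follows from Theorem 2.2. For the lower bound, set $L=3(1+\delta)$, $k=\lceil e^6L^2\rceil$ and $L'=2k+5$.

First suppose that $\beta\ge n/L'$. The edges with lengths in $[A_0/4,A_0/2]$ form an Erdős–Rényi graph with edge probability at least $2(\log n)/n$, and such a graph is Hamiltonian whp [11]. The corresponding tour has length at least $nA_0/4>L$. Every flip raises its energy by at least $A$, so $T_\delta\ge e^{\beta A}\ge e^{nA/L'}$.

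Now suppose that $\beta<n/L'$. We shall repeatedly use that $j$ given edges have total length at most $\ell$ with probability at most $\ell^j/j!$. In particular,

$$\mathbf E\,\#\{\text{tours of length at most }\ell\}\le\ell^n, \tag{2.6}$$

so $|\mathcal G_\delta|\le nL^n$ whp.

To bound the partition function, start at a fixed city and move $\lfloor n/2\rfloor$ times to one of the $k$ nearest unvisited cities, chosen uniformly. Each move examines fresh distances, so Chebyshev's inequality bounds the length of this path by $2k$ with probability tending to one. The distances between the remaining cities are also fresh, so these cities have a tour of length at most $3$ with probability tending to one. Joining the two pieces gives a tour of length at most $L'$.

It follows that whp at least half of the $k^{\lfloor n/2\rfloor}$ sequences of choices extend to such a tour. Therefore

$$\pi(\mathcal G_\delta)\le2nL^ne^{\beta L'}k^{-\lfloor n/2\rfloor}\le e^{-n}.$$

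Starting from $\pi$ and taking a union bound over times gives $T_\delta\ge e^n/5$. ∎

The positive result carries over to the exponential cooling schedules used in [5], and to the $\varepsilon$-SCA with small $\varepsilon$. The latter selects each spin independently with probability $\varepsilon$ and flips the selected spins simultaneously, each with probability $1/(1+e^{\beta\Delta H/2})$.

**Corollary 2.4 (Exponential cooling and the $\varepsilon$-SCA).** *Let $A=A_0$, and let $t_0=\lceil n^{2Cba_0}\rceil$ with $b,C$ as in Theorem 2.2. Whp, from every initial configuration, each of the following procedures ends in $\mathcal G_\delta$ with probability at least $1-2/n$.*

1. *Glauber dynamics with $\beta_t=\beta_0e^{\alpha t}$, where $0<\beta_0\le1$ and $\alpha=n^{-4}t_0^{-2}$, stopped when $\beta_t$ reaches $2bn$.*
2. *The $\varepsilon$-SCA with $\beta=4bn$ and $\varepsilon=n^{-4}t_0^{-1}$, run for $\lceil2t_0/(\varepsilon n^2)\rceil$ steps.*

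*Proof.* In the last $t_0$ steps of the first procedure, $|\beta_t-2bn|\le4bn\alpha t_0$. Since $|\Delta H|\le6n$, these steps can be coupled with the dynamics at $\beta=2bn$, with failure probability $O(n^{-2})$.

In the second procedure, with probability $1-O(n^{-2})$, no step selects two spins and at least $t_0$ steps select one. Conditionally on the numbers of selected spins, those steps are Glauber steps at inverse temperature $2bn$. Theorem 2.2 applies in both cases. ∎

## 3 Construction of descending paths

We now prove Theorem 2.1. The plan is to improve a configuration by $O(\log n)$ edge exchanges, with only $O(1)$ temporary breaks present at any moment. Each break can be hidden behind an empty slot at cost $O(A)$.

In this section, implicit constants may depend on $\delta$ but not on $n$ or $A$, and $n$ is large. Paths and cycles on the cities are identified with their edge sets.

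### 3.1 Properties of the distances

Let $\Gamma$ be the directed graph joining each city $v$ to its $k_0$ nearest cities, and let $R(v)$ be the distance to the farthest of these. Let $\Gamma_\lambda$ consist of the edges of length at most $\lambda^{0.9}/n$. We write $N(S)$ for the set of neighbors of $S$, using out-neighbors in the case of $\Gamma$.

**Lemma 3.1.** *There are absolute constants $k_0,K,\lambda_0$ such that the following hold whp.*

- (a) *$|N_\Gamma(S)|\ge\min(400|S|,n/2)$ for all $S$, and $\max_vR(v)\le3(\log n)/n$.*
- (b) *Every self-avoiding path $\gamma$ with at most $4\log n$ edges satisfies $\sum_{v\in\gamma}R(v)\le d(\gamma)/4+K(\log n)/n$.*
- (c) *For every power of two $\lambda\in[\lambda_0,\log^2n]$ and every $S$ with $|S|\ge n/\lambda^3$, we have $|N_{\Gamma_\lambda}(S)|\ge\min(200\sqrt\lambda\,|S|,n/2)$.*

*In addition, for fixed $\Lambda,\eta,k>0$, there is $\rho>0$ such that whp:*

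- (d) *The edges of length at most $\Lambda/n$ form at most $\log n$ cycles with at most $2k$ edges. Any $u\le\rho n$ cities span at most $(1+\eta)u$ of these edges.*

*Proof.* (a) It suffices to consider $s=|S|\le\lceil n/800\rceil$. Fix $U\supset S$ with $|U|=u=401s\le0.51n$. Repeatedly reveal the shortest unrevealed edge incident to a city of $S$ that has fewer than $k_0$ revealed edges. At least $k_0s/2$ edges are revealed, each uniformly distributed among those eligible. As long as all have stayed inside $U$, the next does so with probability at most $u/n$.

Hence the probability that some $S$ of size $s$ has $|S\cup N_\Gamma(S)|\le u$ is at most $(2en/u)^u(u/n)^{k_0s/2}$. For large $k_0$ this is at most $(u/n)^{2s}$, whose sum over $s$ tends to zero. The bound on $R$ follows from a binomial tail bound and a union bound.

(b) For a fixed $\gamma$, bound $R(v)$ by the $k_0$-th smallest distance $R'(v)$ from $v$ to a city off $\gamma$. These variables are independent of each other and of $d(\gamma)$. Each is dominated by a sum of $k_0$ independent exponential variables of rate $0.8n$, so $\mathbf Ee^{nR'(v)/2}\le3^{k_0}$. Consequently,

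$$\mathbf E\sum_\gamma\exp\Big(\frac n2\Big[\sum_{v\in\gamma}R(v)-\frac{d(\gamma)}4\Big]\Big)\le\sum_{j\le4\log n}n^{j+1}3^{k_0(j+1)}(8/n)^j.$$

The right side is at most a fixed power of $n$, and Markov's inequality gives (b).

(c) It suffices to consider $n/\lambda^3\le s\le\lceil n/(400\sqrt\lambda)\rceil$. There are $\exp(O(s\sqrt\lambda\log\lambda))$ choices of $S$ and of a superset $U$ of size $\lceil201\sqrt\lambda\,s\rceil\le0.51n$, with an absolute implicit constant. The probability that no edge of $\Gamma_\lambda$ joins $S$ to $U^c$ is at most $\exp(-0.49s\lambda^{0.9})$. A union bound applies for large $\lambda_0$.

(d) The expected number of such cycles is bounded. The probability that some $u$ cities span more than $(1+\eta)u$ such edges is at most $(en/u)^u(e\Lambda u/n)^{(1+\eta)u}$. The sum over $u\le\rho n$ tends to zero if $\rho$ is small. ∎

We may enlarge $K$ and $\lambda_0$ by absolute amounts, and we take $\lambda_0$ to be a power of two.

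### 3.2 Rotations and repairs

Let $p_1\cdots p_n$ be a Hamiltonian path with *active end* $p_n$. The *rotation* with pivot $p_i$, $i\le n-2$, adds $p_np_i$ and deletes $p_ip_{i+1}$. The result is a Hamiltonian path with active end $p_{i+1}$ and the same other end.

**Lemma 3.2 (Rotations from many sources).** *Let $\mathcal C$ be a Hamiltonian cycle, and let $S_0\subset Q$ be sets of cities with $|S_0|=s\ge1$ and $|Q|\le100s$. Suppose that each $x\in S_0$ is the active end of a Hamiltonian path in which every city outside $Q$ has the same two neighbors as in $\mathcal C$. Let $g\ge2$, and let $G$ be a graph, possibly directed, with $|N_G(S)|\ge\min(200g|S|,n/2)$ whenever $|S|\ge s$.*

*Then at least $n/400$ cities can be reached as active ends by at most $\lceil\log_g(n/s)\rceil$ rotations from these paths. The rotations add edges of $G$, have pivots outside $Q$, and delete edges of $\mathcal C$. The edges added and deleted along each sequence form a self-avoiding path.*

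*Proof.* Suppose that $S_0,\dots,S_t$ have been constructed, each at least twice as large as the preceding one, with one sequence of rotations for each element. Assume $|S_t|<n/400$.

Allow as pivots those cities of $N_G(S_t)\setminus Q$ that are at distance at least three along $\mathcal C$ from $S_0\cup\dots\cup S_t$. This excludes at most $110|S_t|$ cities. Earlier pivots are $\mathcal C$-neighbors of earlier ends, so an allowed pivot still has its original neighbors. Rotating there makes one of these neighbors the active end, and that neighbor is neither an earlier end nor an earlier pivot.

Each new end arises from at most two pivots. The set of new ends therefore satisfies

$$|S_{t+1}|\ge\tfrac12\big(\min(200g|S_t|,n/2)-110|S_t|\big)\ge\min(g|S_t|,n/400).$$

Iterating proves the lemma. ∎

We set $a_0=10K$, with $K$ as enlarged in the next proof. The following lemma removes prescribed edges from a cycle. In its application, $I$ will label the irregular slots, and $O$ will label slots that can be emptied at no cost.

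**Lemma 3.3 (Repair).** *Whp the following holds for every Hamiltonian cycle $\mathcal C$, all sets of cities $O\subset I$ with $|I|\le3|O|+3$, and every choice of $m$ edges of $\mathcal C$, called void. One can delete all void edges and end with a Hamiltonian cycle, passing through Hamiltonian paths and cycles, by means of:*

- *at most $m$ deletions of a void edge, and at most $m$ additions of a closing edge;*
- *at most $2m$ "free" rotations, whose pivots are in $O$;*
- *at most $4m\log n$ "paid" rotations, whose pivots and new ends are outside $I$.*

*At any stage, let $M$ be the set of non-void edges added or deleted by paid rotations so far. Let $a$ be the total length added by paid rotations and closings, and let $r$ be the total non-void length deleted by paid rotations. Then $M$ is a union of at most $2m$ paths, and*

$$a-r\le mA_0/2-d(M)/2. \tag{3.1}$$

*An edge that is added after being deleted is no longer regarded as void.*

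*Proof.* Delete a void edge and choose an active end. By performing either no rotation or one free rotation, we reach $s\ge\max(1,|O|-1)$ different active ends. Let $Q$ consist of $I$, its neighbors on the cycle, and the two original ends. Then $|Q|\le9|O|+11\le100s$, so Lemma 3.2 applies with $G=\Gamma$ and $g=2$. It yields $n/400$ different active ends, and the pivots and new ends of its rotations are outside $I$.

For each resulting path, repeat this procedure at the other end, using the closure of that path as the reference cycle. We obtain at least $(n/400)^2/2$ different pairs of ends. These pairs can be chosen as a function of $\Gamma$, the cycle, the deleted edge, $O$ and $I$.

Expose all distances that are at most $3(\log n)/n$. On the event in Lemma 3.1(a), this determines $\Gamma$. Conditionally, the pairs independently have length at most $K(\log n)/n$ with probability at least $(K-3)(\log n)/n$. There are at most $n!\,n\,4^n$ choices of the cycle, the edge, $O$ and $I$. For a large absolute $K$, a union bound shows that whp every choice has a pair of ends at distance at most $K(\log n)/n$. We close the corresponding path, and repeat while a void edge remains.

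Cut the alternating paths formed by paid rotations at any void edges that they delete. Those void edges need no round of their own, so there are at most $2m$ pieces in total. An edge added from the active end $v$ has length at most $R(v)$. By Lemma 3.1(b), the added length minus the deleted length on a piece $\gamma$ is at most

$$2\sum_{v\in\gamma}R(v)-d(\gamma)\le2K(\log n)/n-d(\gamma)/2.$$

The same holds for an initial part of a piece. Summing over the pieces and including the closing edges gives (3.1). ∎

### 3.3 Improving a tour

A repair may cost an amount of order $A_0$, whereas an edge of a good tour typically has length of order $1/n$. We must therefore chain together many small gains before repairing. The next lemma finds such chains, with a failure probability small enough for a union bound over tours.

**Lemma 3.4 (Search).** *Fix $\theta>0$, and let $q=O(\log n)$. Consider a deterministic finite rooted forest in which each node has a city as its end. Each child of a node with end $x$ is attached to it through a pair $\{x,w\}$. Suppose that for every set $Z$ of at most $\theta n$ cities:*

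1. *some root has its end outside $Z$;*
2. *for every node of depth less than $q$, at least $\theta n$ different cities $w$ attach a child whose end is outside $Z$.*

*Suppose that the pairs outside a fixed graph of maximum degree four are open independently, each with probability at least $\mu/n$. Then, with probability at least $1-\exp(n-\theta^2\mu n/5)$, a node of depth $q$ is joined to a root through open pairs.*

*Proof.* Run a depth-first search, with $Z$ the set of ends visited so far. At the current node, test one at a time the pairs outside the fixed graph that lead to a child with end outside $Z$. Descend as soon as an open pair is found, and backtrack if there is none. When the stack is empty, take a new root with end outside $Z$.

If depth $q$ has not been reached by the time $|Z|>\theta n$, we have backtracked from at least $\theta n-q$ nodes with distinct ends. Each accounts for at least $\theta n-4$ tested pairs. Thus at least $\theta^2n^2/3$ distinct pairs have been tested, and at most $n$ of them were open. Each first test succeeds with conditional probability at least $\mu/n$. The exponential Markov inequality bounds the probability of this event by $e^n\exp(-(1-e^{-1})\theta^2\mu n/3)$. ∎

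**Lemma 3.5 (Chains of exchanges).** *For each $\delta>0$ there is an integer $m$ such that whp the following holds. Let $\mathcal C$ be any Hamiltonian cycle with $d(\mathcal C)\ge\mathrm{OPT}+\delta$ and all edges shorter than $2A_0$. There is a sequence $\mathcal C=F_0,F_1,\dots,F_q$ of spanning graphs of maximum degree two, with $q=O(\log n)$, such that:*

- *each $F_i$ has at most $m$ components and satisfies $d(F_i)\le d(\mathcal C)$;*
- *consecutive graphs differ in $O(1)$ edges, and all changed edges lie in a connected set of total length $O(A_0)$;*
- *if $F_q$ has $m'$ components, then $d(F_q)\le d(\mathcal C)-(m'+1)A_0$.*

*Proof.* Call a power of two $\lambda\ge\lambda_0$ *heavy* if at least $n/\lambda^2$ edges of $\mathcal C$ have length at least $\lambda/n$.

**Case 1: there is a heavy value.** Let $\lambda$ be the largest one, and call the corresponding edges of $\mathcal C$ *long*. Then $\lambda\le2nA_0$. Summing over the larger powers of two gives $d(\mathcal C)\le3\lambda$.

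We first establish a claim. Let $\mathcal C'$ be a Hamiltonian cycle containing at least $n/(2\lambda^2)$ long edges, let $f\in\mathcal C'$, and let $|Z|<n/400$. Then deleting a long edge and performing at most twelve rotations along $\Gamma_\lambda$ produces a Hamiltonian path that still contains $f$ and has both ends outside $Z$.

To see this, orient $\mathcal C'$ and put $s=\lceil n/\lambda^3\rceil$. Call a long edge $e\ne f$ *successful* if, after deleting it, at most six rotations move the end at its head outside $Z$ while keeping $f$. Among any $s$ long edges other than $f$, one is successful. This follows from Lemmas 3.1(c) and 3.2 with $g=\sqrt\lambda$, taking $Q$ to be the endpoints of these edges and of $f$.

Hence there are at least $s$ successful edges. Apply Lemma 3.2 to $s$ of the resulting paths, now with their tails as active ends. This time $Q$ consists of the at most $14s$ cities whose neighbors have changed, together with the endpoints of $f$. One of the new ends is outside $Z$, which proves the claim.

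We now define a forest for Lemma 3.4, with $\theta=1/2000$. Its nodes are Hamiltonian paths, recorded together with their histories. The roots are the paths obtained from $\mathcal C$ by the claim.

Given a node with active end $x$ and other end $y$, close it with $f=xy$. Repeated use of the claim gives at least $\theta n$ paths whose pairs of ends are mutually disjoint and avoid $Z\cup\{x,y\}$. Removing $f$ from such a path leaves two pieces $y\cdots w$ and $x\cdots z$. Adding $xw$ gives a Hamiltonian path from $y$ to $z$. We take this as a child with end $z$, attached through $\{x,w\}$. Up to depth $\lceil4nA_0/\lambda\rceil$, only $O(\log n)$ long edges are lost, so the claim remains applicable.

For a fixed $\mathcal C$, condition on its edge lengths and on the edge set of $\Gamma_\lambda$. These determine the forest and whether $\Gamma_\lambda$ satisfies Lemma 3.1(c). Declare a pair outside $\mathcal C$ open if its length is at most $2\lambda^{0.9}/n$. By (2.6) and Lemma 3.4, the probability that (c) holds and the search fails for some $\mathcal C$ is at most

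$$\sum_\lambda(3\lambda)^n\exp\big(n-\theta^2\lambda^{0.9}n/5\big)=o(1),$$

provided that $\lambda_0$ is large.

Each step of the resulting chain deletes length at least $\lambda/n$ and adds at most $14\lambda^{0.9}/n\le\lambda/(2n)$. Stop when the total deleted length first reaches $4A_0$. It is then at most $30A_0$, since a step deletes at most thirteen edges. The changed edges form a connected set, and the final Hamiltonian path is shorter than $\mathcal C$ by at least $2A_0$, as required.

**Case 2: there is no heavy value.** For every power of two $\lambda\ge\lambda_0$, the edges of $\mathcal C$ of length at least $\lambda/n$ have total length at most $4/\lambda$. In particular, $d(\mathcal C)\le\ell:=\lambda_0+1$.

Choose a power of two $\Lambda_0\ge\max(\lambda_0,8/\delta)$, and then set

$$\theta=\frac{\delta}{80\Lambda_0},\qquad\mu=\frac{10(1+\log4\ell)}{\theta^2},\qquad k=\Big\lceil\frac{8\mu}\delta\Big\rceil,\qquad\theta'=\frac{\theta}{10k^2},\qquad\Lambda=\frac{8\ell}{\theta'},\qquad\eta=\frac{\theta'}{100k}.$$

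Take $\rho$ from Lemma 3.1(d), and an integer $m_0\ge\max(12k/\rho,\,4k/\theta)$.

*Windows.* Let $\mathcal C^*$ be an optimal cycle. Color $\mathcal C\setminus\mathcal C^*$ red and $\mathcal C^*\setminus\mathcal C$ blue. Every city has equal red and blue degrees, so the colored edges decompose into closed alternating trails, which we orient.

A *window* is a walk along one of these trails consisting of $k$ successive red edges and the $k-1$ blue edges between them. It may wrap around a short trail. There is one window for each red edge. Each edge lies in at most $k$ windows. Each city lies in at most $2k$ windows, is the first city of at most two, and is the last city of at most two.

The *gain* of a window is its red length minus its blue length. If red lengths are truncated at $\Lambda_0/n$, the gains sum to at least $k\delta/2$, and each is at most $k\Lambda_0/n$. Therefore at least $\delta n/(4\Lambda_0)=20\theta n$ windows have gain at least $k\delta/(4n)\ge2\mu/n$. At most $2k\ell n/\Lambda\le\theta n$ of them contain an edge longer than $\Lambda/n$. We discard these and retain the others, of which there are at least $19\theta n$.

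*The forest.* A node is a spanning graph $F$, with its history, consisting of one path with an active end $x$ and some cycles, each with at least $n/m_0$ cities. A retained window is *admissible* for $F$ if:

1. it is self-avoiding and avoids all cities touched by earlier exchanges;
2. its cities are at graph distance at least $n/m_0$ from $x$ in $F$;
3. any two of its cities, other than the endpoints of one of its red edges, are at graph distance at least $n/m_0$ in $F$.

To form a child, delete the red edges of an admissible window, add its blue edges, and join $x$ to its first city $w$. Its last city becomes the active end. The roots are obtained from $F=\mathcal C$ in the same way, omitting condition 2 and the edge $xw$.

Every new cycle contains a piece of $F$ cut off by the red edges. By conditions 2 and 3, this piece either has at least $n/m_0$ cities or is an entire old cycle with one edge deleted. Thus the children are again nodes, and each has at most $m=m_0+1$ components.

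*Counting admissible windows.* Consider a node of depth $O(\log n)$, or $F=\mathcal C$. A window that is not self-avoiding contains a cycle with at most $2k$ edges. By Lemma 3.1(d), condition 1 therefore excludes $O(\log n)$ windows. Condition 2 excludes at most $\theta n$.

Suppose that condition 3 excludes $\theta n$ further windows. Each meets at most $4k^2$ windows, so we can choose at least $\theta'n$ of them that are vertex-disjoint.

Cut each component of $F$ into consecutive pieces of $\lceil n/m_0\rceil$ cities, allowing one shorter piece. For each piece, form the connected subgraph $J$ of $F$ spanned by it and its neighboring pieces. There are at most $3m_0$ such subgraphs. Each has at most $4n/m_0$ cities, and each edge of $F$ lies in at most three of them.

Assign each chosen window to a subgraph $J$ containing a pair of cities that violates condition 3. Let $t_J$ be the number of windows assigned to $J$. Let $l_J$ count the edges of $J$ that are outside $\mathcal C\cup\mathcal C^*$ or longer than $\Lambda/n$. Since

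$$\sum_Jl_J\le3\ell n/\Lambda+O(\log n)\le\theta'n/2,$$

some $J$ satisfies $t_J-l_J\ge\theta'n/(6m_0)$.

The windows assigned to this $J$ are disjoint and meet $J$, so $t_J\le4n/m_0$. Their union with $J$ thus has $u\le12kn/m_0\le\rho n$ cities. In each window there is a blue edge between the two offending cities, and removing one such edge from every window leaves the union connected. The union therefore has at least $u-1+t_J$ edges. At least $u-1+t_J-l_J>(1+\eta)u$ of them belong to $\mathcal C\cup\mathcal C^*$ and have length at most $\Lambda/n$. This contradicts Lemma 3.1(d).

Thus at least $16\theta n$ windows are admissible. If $|Z|\le\theta n$, at least $14\theta n$ of them end outside $Z$, and these have at least $7\theta n$ different first cities. The hypotheses of Lemma 3.4 follow.

*The union bound.* For fixed $\mathcal C$ and $\mathcal C^*$, condition on the lengths of their edges. These determine the forest. Moreover, we used Lemma 3.1(d) only for edges of $\mathcal C\cup\mathcal C^*$, and we used optimality only through $d(\mathcal C^*)\le d(\mathcal C)-\delta$. Declare any other pair open if its length is at most $\mu/n$.

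Given $\mathcal C$, at most $\binom nj2^jj!$ Hamiltonian cycles have exactly $j$ edges outside it. The expected number of pairs of cycles that both have length at most $\ell$ is hence at most

$$\sum_jn!\binom nj2^jj!\,\frac{(2\ell)^{n+j}}{(n+j)!}\le(4\ell)^{2n}.$$

By our choice of $\mu$, the product of this bound with $\exp(n-\theta^2\mu n/5)$ is $e^{-n}$. So whp the search reaches depth $\lceil(m+1)nA_0/\mu\rceil$ for all relevant pairs.

Each step gains at least $\mu/n$ and changes edges of total length $O(1/n)$. The windows and joining edges form a connected set. This proves the lemma. ∎

### 3.4 From edge exchanges to spin flips

Suppose that $\sigma_{v,j}=1$, that $v$ occupies $r$ slots, and that slot $j$ holds $c$ cities. Deleting $v$ from $j$ changes the penalty part by $A(6-2r-2c)$ and does not increase $D$. In particular,

$$\text{deleting a city from a slot raises }H\text{ by at most }2A. \tag{3.2}$$

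Call $\sigma$ *tame* if $r+c\le3$ for every occupied spin. Each slot of a tame configuration holds at most two cities.

**Lemma 3.6 (Realization by single flips).** *Let $A\ge A_0$, let $\sigma$ be tame, and let $\sigma'$ be obtained from it by $O(1)$ deletions that preserve the penalty part. Define the cost of a pair of slots as the sum of the distances between their contents in $\sigma'$.*

*Let $\mathcal C_0,\dots,\mathcal C_q$, with $q=O(\log n)$, be cyclic orders of the slots. Suppose that $\mathcal C_0$ is the original order and that consecutive orders differ in $O(1)$ adjacencies. Suppose also that for each $i$ there is a union $M_i$ of $O(1)$ connected edge sets such that:*

- (a) *all but $O(1)$ pairs in $\mathcal C_i\triangle\mathcal C_0$ are pairs of regular slots of $\sigma$ whose cities form an edge of $M_i$;*
- (b) *after omitting $O(1)$ marked adjacencies, the cost of $\mathcal C_i$ is at most $D(\sigma)+O(A_0)-d(M_i)/2$.*

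*Finally, suppose that changing $O(1)$ spins of $\sigma'$ and arranging its slots in the order $\mathcal C_q$ gives energy at most $H(\sigma)-A_0-\kappa\,d(M_q)$, where $\kappa>0$ is a constant. Then the conclusion of Theorem 2.1 holds for $\sigma$, with $W$ depending only on these constants.*

*Proof.* We can pass from $\mathcal C_i$ to $\mathcal C_{i+1}$ by reordering and reorienting $O(1)$ blocks of consecutive slots, and hence by $O(1)$ reversals of intervals. Perform each reversal by swapping its two outermost slots, then the next two, and so on. A partly completed reversal changes at most four adjacencies, however long the interval is. Every intermediate arrangement therefore differs from $\mathcal C_i$ in $O(1)$ adjacencies.

Represent such an arrangement by emptying one slot in each adjacency that is marked or absent from $\mathcal C_i$. By (3.2) and (b), this representative has energy at most $H(\sigma)+O(A)-d(M_i)/2$.

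Successive representatives differ in $O(1)$ spins. The first differs from $\sigma$ in $O(1)$ spins, and the last differs from the final configuration in $O(1)$ spins. Make each passage by performing all deletions before all insertions. Every configuration encountered is then obtained from one end of the passage by $O(1)$ deletions, so (3.2) adds only $O(A)$ to its energy.

By (a), all these configurations are variants of $\sigma$ with the corresponding $M_i$. The path has $O(n\log n)\le n^2$ steps, and (2.1) and (2.2) hold for large $W$. ∎

*Proof of Theorem 2.1.* The events in Lemmas 3.3 and 3.5 do not involve $A$. Assume that they hold and that $\mathrm{OPT}\ge1$. Let $\sigma\notin\mathcal G_\delta$. There are four cases.

*(i) $\sigma$ is not tame.* One deletion lowers the energy by at least $2A$, and we take $M=\emptyset$.

*(ii) $\sigma$ is tame but is not a tour.* Regard the occupied spins as edges of a bipartite graph between cities and slots. Its components are isolated vertices, single edges, and paths with two edges. Designate one spin of each two-edge component as *extra*. Deleting any collection of extra spins preserves the penalty part.

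Deleting all extra spins would leave a partial assignment with $h\ge1$ empty slots, which we call *holes*, and $h$ missing cities. The configuration $\sigma$ has at most $3h$ irregular slots. Label the holes bijectively by the missing cities, and label each other slot by its city in the partial assignment. The order of the slots is now a Hamiltonian cycle on the cities.

Choose a hole $z$, with label $v$. Let $O$ consist of the labels of the other holes, and let $I$ consist of the labels of all irregular slots. Apply Lemma 3.3 with the two edges at $z$ declared void. Only $O(1)$ of the changed edges meet $I$.

Obtain $\sigma'$ by deleting the extra spins in the slots touched by these edges, and the extra spin of $v$ if there is one. Every touched slot now holds either its label alone or nothing. Consequently:

- an adjacency added by a free rotation costs zero;
- any other added adjacency costs at most the distance between its labels;
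- an adjacency deleted by a paid rotation costs exactly that distance.

These statements remain true if $v$ is inserted into $z$.

Turn each intermediate Hamiltonian path into a cyclic order by joining its ends. Mark this adjacency and the surviving void edges. Then (3.1) gives conditions (a) and (b) of Lemma 3.6. At the end, insert $v$ into $z$, which lowers the penalty part by $2A$. Since no void edge remains, the final energy is at most

$$H(\sigma)-2A+A_0-d(M)/2\le H(\sigma)-A_0-d(M)/2.$$

*(iii) $\sigma$ is a tour with an edge of length at least $2A_0$.* Declare this edge void and apply Lemma 3.3 with $I=O=\emptyset$. The final tour is shorter by at least $3A_0/2+d(M)/2$. Lemma 3.6 applies as in (ii), with $\sigma'=\sigma$.

*(iv) $\sigma$ is a tour whose edges are all shorter than $2A_0$.* Its length is at least $\mathrm{OPT}+\delta$, so Lemma 3.5 applies. Turn each $F_i$ into a cyclic order by opening its cycles and concatenating its components, keeping the original order for $F_0$. Mark the at most $m$ joining adjacencies. Then apply Lemma 3.3 to the last order, with its $m'$ marked adjacencies void and $I=O=\emptyset$.

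Let $M'$ be the connected set from Lemma 3.5, and let $M''$ be the set from the repair. Conditions (a) and (b) of Lemma 3.6 hold with $M'$ together with the part of $M''$ used so far, because $d(M')=O(A_0)$. The final tour has length at most

$$H(\sigma)-(m'+1)A_0+m'A_0/2-d(M'')/2\le H(\sigma)-\tfrac32A_0-d(M'')/2.$$

This is at most $H(\sigma)-A_0-\kappa\,d(M'\cup M'')$ for a constant $\kappa>0$, so Lemma 3.6 completes the proof. ∎

## 4 Discussion

Formulation (1.1) looks unfavorable for local dynamics, since reversing part of a tour changes two edges but may change a number of spins of order $n$. Lemma 3.6 shows that the number of changed spins does not determine the barrier. A partly completed reversal has only a few wrong adjacencies, and each can be hidden at cost $O(A)$.

This explains the exponent $nA$. Short tours dominate the Gibbs distribution only when $\beta$ is at least of order $n$, and at such temperatures a barrier of order $A$ takes time exponential in $nA$ to cross. The customary penalty is large enough to pay for inserting a missing city between arbitrary neighbors. For random distances this is excessive, because rotations accommodate the city at cost $O((\log n)/n)$. Thus the suggestion in [5] about large values of $A/B$ is correct, in the quantitative form of Theorem 2.3.

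The results have several limitations. The polynomial exponent depends on $\delta$ and is very large in our proof, so it gives no numerical prediction for ten cities. We obtain near-optimal tours, not exact optima. The lower bound concerns constant temperatures and worst-case initial configurations, and it does not cover arbitrary cooling schedules. Finally, $\varepsilon$ is so small in Corollary 2.4 that simultaneous updates are unlikely to occur, so no parallel speed-up is established.

## 5 Conclusion

For independent uniform distances, ordinary Glauber dynamics on the standard Ising formulation of the TSP reaches any fixed approximation ratio greater than one in polynomial time, with high probability, provided that the penalty and temperature are scaled correctly. The appropriate penalty is of order $(\log n)/n$. Up to a constant factor, it is the smallest penalty for which the ground states are tours. Within the range $A\le1$, it is also the largest for which the worst-case time at a constant temperature is polynomial.

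It remains to determine whether the same guarantee holds for the $\varepsilon$-SCA with many simultaneous updates, or for the Digital Annealer. Theorem 2.1 concerns only the Hamiltonian and is available for both, but the passage to Theorem 2.2 uses reversibility with respect to the Gibbs distribution. Euclidean instances are another open direction, since they lack the expansion used in the repair lemma.
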